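\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Rm}{R_{max}}

\title{On the Asymptotic Bias of Batch Reinforcement Learning with Partial
Observability: A Proof from One Telescoping Sum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the bound
$2\epsilon\Rm/(1-\gamma)^3$, due to Fran\c{c}ois-Lavet, Rabusseau, Pineau,
Ernst and Fonteneau, on the asymptotic bias of batch reinforcement learning
with an $\epsilon$-sufficient state representation. Earlier proofs pass
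through a fixed-point comparison between the optimal action values of the
learned model and those of the environment. We show that this stage can be
removed: the telescoping sum needed to finish those proofs is enough, once it
is also taken along trajectories of the learned model. The argument covers
near-optimal policies, and hence finite datasets. A POMDP with three states
shows that the exponent $3$ and the constant $2$ cannot be lowered.
\end{abstract}

\section{Introduction}

This paper concerns an agent that learns to control a Partially Observable
Markov Decision Process (POMDP) from a batch of trajectories. The agent
compresses each history into one of finitely many states, fits a Markov
Decision Process (MDP) on these states by counting, and follows an optimal
policy of that MDP. The loss that remains with unlimited data is the
asymptotic bias. The main theorem of Fran\c{c}ois-Lavet et al.\ (2017,
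Theorem~1) bounds it by $2\epsilon\Rm/(1-\gamma)^3$ when the compression
determines the belief state up to $\epsilon$ in $L_1$ norm.

The original proof invokes an abstraction lemma of Abel, Hershkowitz and
Littman (2016). The shortest earlier proof we know of uses the argument of
Hutter (2014) for that lemma. Both have three stages:
(a)~the optimal action values vary little among merged histories;
(b)~by a fixed-point argument, the optimal action values of the fitted MDP are
uniformly close to the true ones, so that its greedy actions are nearly
optimal; and
(c)~the losses of single actions add up along a trajectory.

Our proof keeps (a) and (c), each proved in a few lines, and does without~(b).
The fitted MDP is the POMDP in which the history is swapped, before every step,
for another history with the same representation. The identity behind (c)
remains true under such swaps. A policy that is optimal in the fitted MDP does
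at least as well there as one that always takes nearly optimal actions, so the
identity says that its losses have a small discounted sum. Losses are
nonnegative, so the first one is small, and this is all that (c) needs.

Section~\ref{sec:form} fixes the setting. Section~\ref{sec:main} contains the
proof, its consequence for finite data and a comparison with earlier work.
Section~\ref{sec:example} shows that the bound is sharp, and
Section~\ref{sec:concl} concludes.

\section{Formalization}
\label{sec:form}

Let $M=(\mathcal S,\mathcal A,T,R,\Omega,O,\gamma)$ be a POMDP with finite sets
of states, actions and observations, a given initial distribution, and
$\gamma\in[0,1)$. The rewards $R(s,a,s')$ lie in an interval of length $\Rm$,
which after a shift is $[0,\Rm]$. Throughout, we write
\[
h=\frac1{1-\gamma}.
\]

\subsection{Representing a History}

A history $H$ lists the observations, actions and rewards seen so far. Let
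$\mathcal H$ be the countable set of histories that can occur, and let
$b(\cdot\mid H)$ be the law of the current hidden state given $H$.
A \emph{step from $(H,a)$} draws $s\sim b(\cdot\mid H)$, $s'\sim T(s,a,\cdot)$
and $\omega\sim O(s',\cdot)$. It returns the reward $r=R(s,a,s')$ and the
history $H^+=(H,a,r,\omega)$.

A representation is a mapping $\phi$ from $\mathcal H$ onto a finite set
$\Sigma$. We identify $\sigma\in\Sigma$ with the \emph{cell}
$\phi^{-1}(\sigma)$. Fix any distribution $\mathcal D_H$ on histories that
gives positive mass to every cell, and let $b_\phi(\cdot\mid\sigma)$ be the
$\mathcal D_H$-average of the beliefs in the cell $\sigma$.

\begin{definition}
The mapping $\phi$ is $\epsilon$-sufficient if
$\lVert b_\phi(\cdot\mid\phi(H))-b(\cdot\mid H)\rVert_1\le\epsilon$ for all
$H\in\mathcal H$. We write $\phi_0$ for a mapping that determines the belief
exactly.
\end{definition}

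\subsection{Working with an Unlimited Dataset}
\label{sec:data}

A dataset $D$ consists of $N_{tr}$ independent trajectories of length $N_l$,
generated by a sampling policy $\pi_s$ with $\pi_s(a\mid H)>0$ for all $a$ and
$H$. The frequentist-based MDP $\hat M_D$ has state space $\Sigma$, discount
factor $\gamma$, and the transition frequencies and mean rewards found in $D$.
Let $\pi_{D,\phi}:\Sigma\to\mathcal A$ be any optimal policy of $\hat M_D$.

\begin{definition}
For each pair $(\sigma,a)$, let $w(\cdot\mid\sigma,a)$ be a distribution on the
cell $\sigma$. In the \emph{averaged MDP} $M_w$, playing $a$ in $\sigma$ draws
$\tilde H\sim w(\cdot\mid\sigma,a)$, takes a step $(r,H^+)$ from
$(\tilde H,a)$, pays $r$ and moves to $\phi(H^+)$.
\end{definition}

Take $N_l$ large enough for every cell to contain a history of length less than
$N_l$, and let $N_{tr}\to\infty$. By the law of large numbers, the transition
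probabilities and expected rewards of $\hat M_D$ converge almost surely to
those of $M_w$, where
\[
w(H\mid\sigma,a)\ \propto\ \mathbb P_{\pi_s}(H)\,\pi_s(a\mid H)
\qquad\text{for $H\in\sigma$ of length less than $N_l$.}
\]
The asymptotic model $\hat M_{D_\infty}$ is the limit, or any limit point, of
these MDPs as $N_l\to\infty$. We only use that it is a limit of averaged
MDPs.\footnote{This also holds when $N_{tr}$ and $N_l$ grow together. By the
strong law for bounded martingale differences, $\hat M_D$ is then within $o(1)$
of the averaged MDP whose weights are the empirical frequencies of the
histories.}

\subsection{Measuring the Performance of a Policy}

For a policy $\pi:\Sigma\to\mathcal A$, let $V^\pi(H)$ be the expected
discounted return in $M$ when the history $H$ is continued with the actions
$\pi(\phi(\cdot))$. Let $\mathcal V_w^\pi(\sigma)$ be its expected discounted
return in $M_w$. We call $\pi$ \emph{$\eta$-optimal} in $M_w$ if
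$\mathcal V_w^\pi\ge\mathcal V_w^\mu-\eta$ on $\Sigma$ for every
$\mu:\Sigma\to\mathcal A$.

A \emph{plan} $\tau$ chooses each action from the rewards and observations
received since the plan was started. Its expected discounted return from the
hidden state $s$ is a number $\alpha_\tau(s)\in[0,\Rm h]$. The optimal values
of $M$ are
\begin{equation}
\label{eq:Q}
Q^*(H,a)=\sup_{\tau\text{ starting with }a}\ \sum_{s}b(s\mid H)\,\alpha_\tau(s),
\qquad V^*(H)=\max_a Q^*(H,a).
\end{equation}
The rest of a plan can be chosen separately for each of the finitely many
outcomes of its first step. Hence a step from $(H,a)$ satisfies
\begin{equation}
\label{eq:step}
Q^*(H,a)=\E\bigl[r+\gamma V^*(H^+)\bigr].
\end{equation}

The bias compares two quantities, for which we keep the original notation. The
first is the optimal value $V_M^{\pi^*}(\phi_0(H))=V^*(H)$. The second is
$V_M^\pi(\phi(H))$, the $\mathcal D_H$-average of $V^\pi(H')$ over the
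histories $H'$ in the cell of $H$.

\section{Bias in RL with Partial Observability}
\label{sec:main}

\subsection{Bounding the Bias}

\begin{theorem}[Bound on the bias; Fran\c{c}ois-Lavet et al., 2017]
\label{thm:bias}
If $\phi$ is $\epsilon$-sufficient, then for every $H\in\mathcal H$,
\[
V_M^{\pi^*}(\phi_0(H))-V_M^{\pi_{D_\infty,\phi}}(\phi(H))
\le\frac{2\epsilon\Rm}{(1-\gamma)^3}.
\]
\end{theorem}

\begin{proof}
There are finitely many policies, and their values in a finite discounted MDP
are continuous in its transition probabilities and expected rewards. So for
every $\eta>0$, the policy $\pi_{D_\infty,\phi}$ is $\eta$-optimal in some
averaged MDP. Apply Proposition~\ref{prop:main} below, let $\eta\to0$, and
average over $H'$.
\end{proof}

\begin{remark}
The theorem compares a value at $H$ with an average over the cell of $H$. This
is why the proposition involves two histories. Deducing the theorem from the
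case $H'=H$ and the variation of $V^*$ in a cell would cost an additional term.
\end{remark}

\begin{proposition}
\label{prop:main}
Let $\phi$ be $\epsilon$-sufficient, and let $\pi$ be $\eta$-optimal in an
averaged MDP $M_w$. For any two histories $H,H'$ in the same cell $\sigma$,
\[
V^*(H)-V^\pi(H')\le 2\epsilon\Rm h^3+\eta h.
\]
\end{proposition}

\begin{proof}
Put $\delta=\epsilon\Rm h$ and
$q(\sigma,a)=\E_{\tilde H\sim w(\cdot\mid\sigma,a)}\,Q^*(\tilde H,a)$.
Two beliefs in one cell differ by a vector with zero sum and $L_1$ norm at most
$2\epsilon$, and every $\alpha_\tau$ is within $\Rm h/2$ of a constant. So each
sum in \eqref{eq:Q} varies by at most $\delta$ over a cell, and so does their
supremum. Therefore, on all of $\mathcal H$ and for every $a$,
\begin{equation}
\label{eq:close}
\bigl|Q^*(\cdot,a)-q(\phi(\cdot),a)\bigr|\le\delta .
\end{equation}

Consider a \emph{run} that starts at $H_0=H$. At time $t$ it picks an action
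$a_t$, swaps $H_t$ for a history $\tilde H_t$ in the same cell, and takes a
step $(r_t,H_{t+1})$ from $(\tilde H_t,a_t)$. By \eqref{eq:step},
$\E r_t=\E[Q^*(\tilde H_t,a_t)-\gamma V^*(H_{t+1})]$. All terms are bounded, so
multiplying by $\gamma^t$ and summing gives
\begin{equation}
\label{eq:tel}
V^*(H)-\E\sum_{t\ge0}\gamma^t r_t
=\sum_{t\ge0}\gamma^t\ell_t,
\qquad
\ell_t=\E\bigl[V^*(H_t)-Q^*(\tilde H_t,a_t)\bigr].
\end{equation}

First draw $\tilde H_t\sim w(\cdot\mid\phi(H_t),a_t)$. Then $\phi(H_t)$ and
$r_t$ form a trajectory of $M_w$, and $\ell_t=\E[V^*(H_t)-q(\phi(H_t),a_t)]$.
Under a policy $\mu$ that maximizes $q$ in each cell, \eqref{eq:close} gives
$\ell_t\le\delta$ for all $t$. Under $\pi$, it gives
$\ell_0\ge V^*(H)-Q^*(H',\pi(\sigma))-\delta$, and $\ell_t\ge-\delta$ for
$t\ge1$ because $V^*\ge Q^*$. Using \eqref{eq:tel} for both policies,
\begin{equation}
\label{eq:chain}
V^*(H)-Q^*(H',\pi(\sigma))-\delta h
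\ \le\ V^*(H)-\mathcal V_w^\pi(\sigma)
\ \le\ V^*(H)-\mathcal V_w^\mu(\sigma)+\eta
\ \le\ \delta h+\eta .
\end{equation}

Now follow $\pi$ with $\tilde H_0=H'$ and $\tilde H_t=H_t$ for $t\ge1$. The
expected return of this run is $V^\pi(H')$. Since \eqref{eq:chain} holds for
any two histories in a common cell, every $\ell_t$ is at most $2\delta h+\eta$.
Hence \eqref{eq:tel} gives $V^*(H)-V^\pi(H')\le(2\delta h+\eta)h$.
\end{proof}

\paragraph{Related work}
The closest argument is that of Hutter (2014; Theorem~7 and Lemmas~3, 4 and~8
in the arXiv version). It subtracts the Bellman optimality equations of the two
models, uses that a maximum is nonexpansive, and solves the resulting
inequality for the uniform distance between their optimal action values. It
then bounds the loss of one greedy action, and accumulates these losses by a
second recursion of the kind used by Singh and Yee (1994). Abel et al.\ (2016)
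take the same route with two inductions on the horizon. Comparing the two
optimal value functions goes back at least to Tsitsiklis and Van Roy (1996).
Such comparisons also underlie later results on information states
(Subramanian et al., 2022), finite windows (Anjarlekar et al., 2025) and soft
aggregation (Li and Bertsekas, 2025).

The proof above uses neither the optimality equation of $M_w$ nor its optimal
action values. Optimality enters once, in the middle inequality of
\eqref{eq:chain}, as a comparison with one explicit policy. This is our
contribution; the ingredients are known. Formula \eqref{eq:Q} is the
representation of Smallwood and Sondik (1973), and the derivation of
\eqref{eq:close} condenses the first proof of Proposition~2 of
Fran\c{c}ois-Lavet et al.\ (2017). Without swaps, \eqref{eq:tel} is a case of
the performance difference identity (Kakade and Langford, 2002), or
equivalently of reward shaping with the potential $V^*$ (Ng, Harada and
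Russell, 1999). The weights $w$ are Hutter's dispersion probabilities, and
viewing aggregation as resampling within a cell is standard (see Li and
Bertsekas, 2025).

\subsection{Accounting for Overfitting}

Nothing from here on is needed for Theorem~\ref{thm:bias}. The parameter $\eta$
lets Proposition~\ref{prop:main} bound the sum of the bias and the overfitting
error. The concentration step below is the one used by Fran\c{c}ois-Lavet et
al.\ (2017).

\begin{corollary}
\label{cor:finite}
Let $\phi$ be $\epsilon$-sufficient, and let $D$ consist of $n$ independent
transitions of $M_w$ from each pair $(\sigma,a)$. With probability at least
$1-\beta$, for every $H\in\mathcal H$,
\[
V_M^{\pi^*}(\phi_0(H))-V_M^{\pi_{D,\phi}}(\phi(H))
\le\frac{2(\epsilon+\xi)\Rm}{(1-\gamma)^3},
\qquad
\xi=\sqrt{\frac1{2n}\ln\frac{2|\Sigma||\mathcal A|^{|\Sigma|}}{\beta}}.
\]
\end{corollary}

\begin{proof}
For fixed $\mu$ and $\sigma$, the $n$ samples
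$r+\gamma\mathcal V_w^\mu(\sigma')$ from $(\sigma,\mu(\sigma))$ lie in
$[0,\Rm h]$ and have mean $\mathcal V_w^\mu(\sigma)$. By Hoeffding's (1963)
inequality, their average is off by more than $\xi\Rm h$ with probability at
most $2e^{-2n\xi^2}$. With probability at least $1-\beta$, this happens for no
pair $(\mu,\sigma)$. Summing these discounted errors along a trajectory of
$\hat M_D$ then shows that the values of each policy in $\hat M_D$ and $M_w$
differ by at most $\xi\Rm h^2$. So $\pi_{D,\phi}$ is $2\xi\Rm h^2$-optimal in
$M_w$, and Proposition~\ref{prop:main} applies.
\end{proof}

\begin{remark}
Theorem~3 of Fran\c{c}ois-Lavet et al.\ (2017) states a bound of order
$n^{-1/2}$ on the overfitting error alone, for arbitrary $\phi$. Its proof
treats the representation as Markov, and the statement can fail when it is not.
Take $\mathcal S=\mathcal A=\{0,1\}$, a uniform initial state, uniform sampling,
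a constant $\phi$, transitions $s_{t+1}=a_t$ and rewards $s_t+a_t/(2n)$. With
unlimited data, action $1$ is selected. With $n$ samples per action, action $0$
is selected whenever its samples contain more visits to state $1$. The two
counts are independent $\mathrm{Bin}(n,1/2)$ variables, so this has probability
at least $1/4$. The resulting loss is at least $\gamma h$, for every $n$.
\end{remark}

\section{Illustration on a Synthetic POMDP}
\label{sec:example}

Our proof pays one factor $h$ for the range of the returns, one along the
learned model and one along the real trajectory. All three are needed. As in
the fully observed examples of Van Roy (2006), the reason is that the weights
can favor histories that the learned policy never meets.

\begin{proposition}
For every $\gamma\in(0,1)$ and $\theta\in(0,\gamma^2)$, there are a POMDP with
three states and $\Rm=1$, a sampling policy, a distribution $\mathcal D_H$, an
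$\epsilon>0$ and an $\epsilon$-sufficient mapping whose bias at some history is
at least $2\theta\epsilon/(1-\gamma)^3$.
\end{proposition}

\begin{proof}
\emph{The POMDP.} Fix $\kappa\in(\theta/\gamma^2,1)$, let $p>0$ be small, and
put $c=2\kappa\gamma ph^2<1/2$. There is one observation, and the states are
$x,+,-$. The states $+$ and $-$ are absorbing and pay $1$ and $0$ per step. The
initial law is $m=(1-2p,p,p)$, and the actions have the following effects
in~$x$.
\begin{center}
\begin{tabular}{lll}
\toprule
action & law of the next state on $(x,+,-)$ & reward\\
\midrule
work & $m$ & $1/2$\\
idle & $m$ & $1/2-c$\\
up   & $m_\uparrow=(1-2p,\,2p,\,0)$ & $1/4$\\
down & $m_\downarrow=(1-2p,\,0,\,2p)$ & $1/4$\\
\bottomrule
\end{tabular}
\end{center}

\emph{The mapping.} A reward of $1$ or $0$ reveals the state, and the histories
containing such a reward form two cells accordingly. Call the other histories
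\emph{live}. The belief of a live history is the law listed for its last
action, or $m$ at time $0$. The cell $\sigma_\uparrow$ contains the live
histories whose latest action among up and down is up, together with the live
one-step history ``idle''. The cell $\sigma_\downarrow$ is defined likewise
with down and ``work''. The remaining live histories form $\sigma_0$. They use
only work and idle, and their length is not $1$.

All beliefs in $\sigma_0$ equal $m$. Each of $\sigma_\uparrow$ and
$\sigma_\downarrow$ contains two beliefs, at $L_1$ distance $2p$. Choose
$\mathcal D_H$ to weight these two equally. Then $\phi$ is
$\epsilon$-sufficient with $\epsilon=p$.

\emph{The learned policy.} Sample work and idle with probability $\zeta$ each,
and up and down with probability $1/2-\zeta$ each. A trajectory is live at time
$t$ with probability $(1-2p)^t$, which is summable. So as $\zeta\to0$, the
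asymptotic weights of $\sigma_0$, $\sigma_\uparrow$ and $\sigma_\downarrow$
concentrate on the initial history, on histories ending with up, and on
histories ending with down, respectively.

Consider the limiting MDP, and subtract $1/2$ from all rewards. Absorption
contributes $ph$ to each action value in $\sigma_\uparrow$, contributes $-ph$
in $\sigma_\downarrow$, and contributes $0$ in $\sigma_0$. Work has reward $0$
in $x$ and the other actions have negative rewards, so the optimal values of
these cells are $O(p)$. Hence up and down, which cost $1/4$, are strictly
suboptimal there for small $p$. In $\sigma_\uparrow$ and $\sigma_\downarrow$,
work and idle both stay in the cell until absorption. Work is thus strictly
best, and the two values are $\pm ph\lambda$, where
$\lambda=1/(1-\gamma(1-2p))$. From $\sigma_0$, idle leads to $\sigma_\uparrow$
and work leads to $\sigma_\downarrow$, so the advantage of idle over work is
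\[
(1-2p)(2\gamma ph\lambda-c).
\]
This is positive for small $p$, because $\lambda\to h$ and $\kappa<1$. These
preferences are strict, so by continuity they also hold in $\hat M_{D_\infty}$
for small $\zeta>0$.

\emph{The loss.} In $M$, from any history in $\sigma_0$, the learned policy
idles for as long as the history is live, except for at most one step of work.
Compared with always working, it loses at least $c(1-2p)(\lambda-1)$. As
$p\to0$, the ratio of this loss to $2ph^3$ tends to $\kappa\gamma^2>\theta$.
\end{proof}

For any other choice of $\mathcal D_H$, the same mapping is $2p$-sufficient.
The exponent $3$ is therefore needed however the beliefs in a cell are
averaged.

\section{Conclusion and Future Works}
\label{sec:concl}

The bound on the bias follows from the linearity of a plan's return in the
belief and from one telescoping identity, without comparing the optimal value
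functions of two models by a fixed-point argument. As $\gamma\to1$, the bound
is sharp in both its exponent and its constant. The example that shows this
uses a sampling policy that rarely takes the useful actions. It would be
interesting to know which conditions on the sampling policy remove one factor
$1/(1-\gamma)$.

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt}
\item Abel, D., Hershkowitz, D.~E., and Littman, M.~L. (2016). Near optimal
behavior via approximate state abstraction. In \emph{ICML}. arXiv:1701.04113.
\item Anjarlekar, A., Etesami, S.~R., and Srikant, R. (2025). Scalable
policy-based RL algorithms for POMDPs. arXiv:2510.06540.
\item Fran\c{c}ois-Lavet, V., Rabusseau, G., Pineau, J., Ernst, D., and
Fonteneau, R. (2017). On overfitting and asymptotic bias in batch reinforcement
learning with partial observability. arXiv:1709.07796.
\item Hoeffding, W. (1963). Probability inequalities for sums of bounded random
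variables. \emph{Journal of the American Statistical Association}, 58, 13--30.
\item Hutter, M. (2014). Extreme state aggregation beyond MDPs.
arXiv:1407.3341.
\item Kakade, S., and Langford, J. (2002). Approximately optimal approximate
reinforcement learning. In \emph{ICML}.
\item Li, Y., and Bertsekas, D. (2025). An error bound for aggregation in
approximate dynamic programming. arXiv:2507.01324.
\item Ng, A.~Y., Harada, D., and Russell, S. (1999). Policy invariance under
reward transformations: Theory and application to reward shaping. In
\emph{ICML}.
\item Singh, S.~P., and Yee, R.~C. (1994). An upper bound on the loss from
approximate optimal-value functions. \emph{Machine Learning}, 16, 227--233.
\item Smallwood, R.~D., and Sondik, E.~J. (1973). The optimal control of
partially observable Markov processes over a finite horizon. \emph{Operations
Research}, 21, 1071--1088.
\item Subramanian, J., Sinha, A., Seraj, R., and Mahajan, A. (2022).
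Approximate information state for approximate planning and reinforcement
learning in partially observed systems. \emph{Journal of Machine Learning
Research}, 23(12), 1--83.
\item Tsitsiklis, J.~N., and Van Roy, B. (1996). Feature-based methods for
large scale dynamic programming. \emph{Machine Learning}, 22, 59--94.
\item Van Roy, B. (2006). Performance loss bounds for approximate value
iteration with state aggregation. \emph{Mathematics of Operations Research},
31(2), 234--244.
\end{list}

\end{document}
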